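# A SPECTRAL BUNDLE METHOD WITH CONVERGENCE RATES FOR DEGENERATE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg and Rendl converges on every semidefinite program with constant trace, but its known iteration bounds of order $1/\varepsilon$ or better require strict complementarity or quadratic growth. We remove these hypotheses for a modified method in which a matrix-valued proximal term is placed inside the eigenvalue function. The price is a subproblem that involves linear systems in the dual variables. Their matrix inherits sparsity from the constraints and is diagonal plus rank two for max-cut.

We assume exact eigenvectors and exact solutions of the subproblems. For every bundle size the objective values tend to the infimum. If a minimizer exists, the iterates converge to the minimizer nearest to the starting point, and the primal and dual errors after $k$ iterations are $O(k^{-1}\ln^3k)$. If, in addition, the bundle size is at least the multiplicity of the maximal eigenvalue at this minimizer, convergence is linear. The bound on the asymptotic rate then depends only on the ratio of one spectral gap to the width of the spectrum.

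**Key words.** eigenvalue optimization, semidefinite programming, proximal bundle method, variable metric, rate of convergence, degeneracy.

**AMS subject classifications.** 90C22, 90C25; Secondary 65F15, 65K05.

## 1. Introduction.

A semidefinite program with matrices of order $n$, with $m$ constraints, and with constant trace on the primal feasible set can be solved by minimizing a maximal eigenvalue function $f$. Helmberg and Rendl [8] designed their spectral bundle method for instances too large for interior point methods. It models $f$ by an aggregate matrix and a subspace of dimension at most $R$. Their main theorem [8, Theorem 4.4], which follows Kiwiel [10], holds for every $R\ge1$: the objective values tend to $\inf f$, and the iterates converge to a minimizer if there is one. It gives no rate. The authors leave open whether the semidefinite model permits stronger results and how the proximal weight should be chosen.

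Later work has supplied rates. General proximal bundle methods reach accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations with a fixed weight [11] and in $O(\varepsilon^{-2})$ iterations with suitably chosen weights [3]. For the spectral bundle method, Ding and Grimmer [4] prove $O(\varepsilon^{-3})$ under strong duality with compact solution sets, and $O(\varepsilon^{-1})$ under strict complementarity. They obtain linear convergence if, moreover, the weight is suitable and the number of current eigenvectors reaches the largest nullity of an optimal slack matrix; see also [12]. Liu et al. [14] obtain $O(\varepsilon^{-2})$ for averaged iterates of a related method, $O(\varepsilon^{-1})$ under quadratic growth, and local linear convergence under strict complementarity and primal uniqueness. The linear rates of Lin and Zhang [13] for piecewise smooth functions, and of Garber [5] for smooth problems over the spectrahedron, also rest on quadratic growth. To our knowledge, no published bound for a spectral bundle method has an exponent better than $2$ without such a regularity assumption.

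We keep the semidefinite model of [8] and change the proximal term. We penalize the square of the change of the matrix, and we add this penalty before taking the maximal eigenvalue. The predicted decrease then bounds the optimality gap whether or not $f$ grows quadratically. A vanishing Tikhonov term and a safeguarded aggregation complete the method. With exact eigenvectors and exact subproblem solutions, Theorem 4.6 gives the following.

* For every problem and every $R\ge1$, the values tend to $\inf f$. Any given point $z$ is matched up to $\varepsilon$ within $O(\min\{m,n\}\,\varepsilon^{-1}\ln^5(2/\varepsilon))$ iterations. For normalized data the constant depends only on $\|z\|$.
* If a minimizer exists, the iterates converge to the minimizer $x^*$ nearest to the starting point. For every $R\ge1$ the primal and dual errors are $O(k^{-1}\ln^3k)$. In the asymptotic iteration count, the multiplicity $r$ of the maximal eigenvalue at $x^*$ replaces the dimension.
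* If also $R\ge r$, there are only finitely many null steps, and the errors are eventually at most $\exp(-\gamma k/(250\omega))$. Here $\gamma=\lambda_1-\lambda_{R+1}$ and $\omega=\lambda_1-\lambda_n$ are taken at $x^*$.

None of these statements needs strict complementarity, a growth condition, uniqueness, or a bounded solution set.

The results concern the modified method, and they count iterations. An iteration solves one subproblem and computes at most one maximal eigenvalue with an eigenvector. At each new center we compute $R+1$ leading eigenpairs. The subproblem is more expensive than that of [8], since it requires solves with a matrix of order $m$ (see §5). If dense linear algebra is affordable, there are good alternatives. Smoothing [15] takes $O(1/\varepsilon)$ iterations with full matrix exponentials, and cutting plane methods [18] take $O(m\ln(1/\varepsilon))$ evaluations with dense matrices of order $m$. Our asymptotic bounds involve neither $m$ nor $n$.

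Several ingredients have precedents. Oustry [16] and Helmberg, Overton, and Rendl [7] use metrics derived from second-order models of $\lambda_{\max}$. Our metric resembles these, with the pseudoinverse of the slack matrix replaced by a multiple of the identity. Deducing a linear rate from upper and lower models in a common metric is the idea of [9] for Newton's method. The logarithmic determinant in our count of null steps is a standard potential in online learning [1, 6]. Further credits are given where they apply.

Section 2 fixes the notation, and §3 develops one iteration. The algorithm and its analysis are in §4. Section 5 describes the subproblem, §6 gives a degenerate example, and §7 lists open questions.

## 2. Semidefinite programs and eigenvalue optimization.

Let $S_n$ be the space of symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\ln_+t=\ln\max\{1,t\}$. The data are $C,A_1,\dots,A_m\in S_n$ and $b\in\mathbb R^m$. We write $\mathcal AX=(\langle A_i,X\rangle)_i$, $\mathcal A^Ty=\sum_iy_iA_i$, and $\mathcal W=\{W\succeq0:\operatorname{tr}W=1\}$. As shown in [8, §2], a semidefinite program with constant trace leads to the pair

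$$
\text{(P)}\ \ \max\{\langle C,X\rangle:\mathcal AX=b,\ X\in\mathcal W\},\qquad
\text{(E)}\ \ \min_y\ f(y):=\lambda_1(C-\mathcal A^Ty)+b^Ty .
$$

We absorb the linear term into the matrix by setting

$$
B(d)=(b^Td)I-\mathcal A^Td,\qquad M(y)=C+B(y),\qquad Z(y)=f(y)I-M(y).
$$

Then $f(y)=\lambda_1(M(y))$, and $Z(y)\succeq0$ is the dual slack matrix. For $W\in\mathcal W$ we have $\langle W,B(d)\rangle=(b-\mathcal AW)^Td$. We fix a bundle size $R$ with $1\le R<n$ and put

$$
\omega(y)=\|Z(y)\|,\qquad \gamma(y)=\lambda_1(M(y))-\lambda_{R+1}(M(y)).
$$

After a translation of $y$ and a scaling of $C$ and of $(\mathcal A,b)$, we may assume that the starting point is $0$ and that

$$
\|C\|\le1,\qquad \|B(d)\|\le\|d\|\quad\text{for all }d. \tag{2.1}
$$

Then $f$ is $1$-Lipschitz and $\gamma(y)\le\omega(y)\le2(1+\|y\|)$.

The method works in stages $j=1,2,\dots$. Stage $j$ uses

$$
\eta_j=2^{-j},\qquad \varepsilon_j=\eta_j/j,\qquad F_j(y)=f(y)+\tfrac{\eta_j}{2}\|y\|^2 .
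$$

Let $z_j$ be the minimizer of $F_j$, let $F_j^*=F_j(z_j)$, and let $\nu_j=\|z_j\|^2$. The first part of the next statement is classical.

**PROPOSITION 2.1.** *Suppose that $f$ has minimizers, and let $x^*$ be the one of least norm. Then $\nu_j$ is nondecreasing and $z_j\to x^*$. For all $y$ and all $j\ge2$,*

$$
F_{j+1}(y)-F_{j+1}^*\le\tfrac32\,(F_j(y)-F_j^*)+\tfrac{\eta_j}{4}(\nu_{j+1}-\nu_{j-1}). \tag{2.2}
$$

*Proof.* Adding $F_j(z_j)\le F_j(z_{j+1})$ and $F_{j+1}(z_{j+1})\le F_{j+1}(z_j)$ gives $\nu_j\le\nu_{j+1}$. From $F_j(z_j)\le F_j(x^*)$ we get $\|z_j\|\le\|x^*\|$ and $f(z_j)\to f(x^*)$. Hence $x^*$ is the only cluster point of the $z_j$.

Since $F_{j+1}=\frac32F_j-\frac12F_{j-1}$, the left side of (2.2) is at most

$$
\tfrac32(F_j(y)-F_j^*)+(F_j^*-F_{j+1}^*)+\tfrac12(F_j^*-F_{j-1}^*).
$$

It remains to use $F_j^*\le F_j(z_{j+1})=F_{j+1}^*+\frac{\eta_j}4\nu_{j+1}$ and $F_j^*\le F_j(z_{j-1})=F_{j-1}^*-\frac{\eta_j}2\nu_{j-1}$. $\square$

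## 3. The bundle method.

In this section we fix a center $x$, a weight $u>0$, and a stage $j$. We write $\eta=\eta_j$ and $F=F_j$.

### 3.1. The proximal term.

For $W\in\mathcal W$ define

$$
\Psi(W,y)=\big\langle W,\ M(y)+\tfrac u2B(y-x)^2\big\rangle+\tfrac\eta2\|y\|^2 .
$$

This function is affine in $W$ and strongly convex in $y$. Define the symmetric matrix $Q(W)$ by $d^TQ(W)d=\langle W,B(d)^2\rangle$, and put

$$
H(W)=uQ(W)+\eta I,\qquad s(W)=b-\mathcal AW+\eta x .
$$

Then $\Psi(W,x+d)=F(x)-\langle W,Z(x)\rangle+s(W)^Td+\frac12d^TH(W)d$. The minimizer of $\Psi(W,\cdot)$ is $y(W)=x-H(W)^{-1}s(W)$, and the *predicted decrease* is $\Delta(W)=F(x)-\Psi(W,y(W))$. With $d=y(W)-x$ we have

$$
\begin{aligned}
\Delta(W)&=\langle W,Z(x)\rangle+\tfrac12s(W)^TH(W)^{-1}s(W)\\
&=\langle W,Z(x)\rangle+\tfrac u2\langle W,B(d)^2\rangle+\tfrac\eta2\|d\|^2 ,
\end{aligned}\tag{3.1}
$$

$$
\Psi(W,y(W)+h)=F(x)-\Delta(W)+\tfrac12h^TH(W)h\quad\text{for all }h. \tag{3.2}
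$$

All terms in (3.1) are nonnegative. As a supremum of affine functions, $\Delta$ is convex.

### 3.2. Bounding the gap by $\Delta$.

For the Euclidean proximal term, a bound of the following kind requires quadratic growth [3, 13]. Here it follows from $Z^2\preceq\|Z\|Z$ for $Z\succeq0$, an inequality closely related to the variance bound of [2].

**PROPOSITION 3.1.** *Let $W\in\mathcal W$ and let $z$ satisfy $\Gamma:=F(x)-F(z)\ge0$. Put*

$$
\Omega(x,z)=\max\{\omega(x),\,\omega(z),\,2\Gamma,\,2\eta\|x+z\|^2\},\qquad K(x,z)=\max\{4,\,6u\,\Omega(x,z)\}.
$$

*Then*

$$
\Gamma+\tfrac\eta4\|x-z\|^2\le K(x,z)\,\Delta(W). \tag{3.3}
$$

*If $F(x)\le f(0)$, then $\Omega(x,z)\le8(1+\|x\|+\|z\|)$.*

*Proof.* Write $d=z-x$, $E=\frac\eta4\|d\|^2$, $e_x=\langle W,Z(x)\rangle$, $e_z=\langle W,Z(z)\rangle$, and $\Sigma=\Gamma+E+e_x+e_z$. We have $B(d)=Z(x)-Z(z)+\xi I$, where

$$
\xi=f(z)-f(x)=-\Gamma-\tfrac\eta2d^T(x+z).
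$$

Hence $\xi^2\le2\Gamma^2+2\eta\|x+z\|^2E\le\Omega(\Gamma+E)$, and

$$
\langle W,B(d)^2\rangle\le3\big(\langle W,Z(x)^2\rangle+\langle W,Z(z)^2\rangle+\xi^2\big)\le3\Omega\Sigma .
$$

For $0<t\le\frac12$ it follows that

$$
\begin{aligned}
\Delta(W)&\ge F(x)-\Psi(W,x+td)\\
&=t\Gamma+(1-t)e_x+te_z+t(1-t)\tfrac\eta2\|d\|^2-\tfrac u2t^2\langle W,B(d)^2\rangle\\
&\ge\big(t-\tfrac32u\Omega t^2\big)\Sigma .
\end{aligned}
$$

The choice $t=2/K(x,z)$ gives (3.3).

Now let $F(z)\le F(x)\le f(0)$. Since $f$ is $1$-Lipschitz, we have $\eta\|x\|^2\le2\|x\|$, $\eta\|z\|^2\le2\|z\|$, and $\Gamma\le\|z\|$. Together with $\omega(y)\le2(1+\|y\|)$ this proves the last claim. $\square$

### 3.3. The semidefinite model.

Let $\overline W\in\mathcal W$, and let $P$ have at most $R$ orthonormal columns. We use the set introduced in [8],

$$
\widehat{\mathcal W}=\{\alpha\overline W+PVP^T:\ \alpha+\operatorname{tr}V=1,\ \alpha\ge0,\ V\succeq0\},
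$$

and put $\widehat F(y)=\max\{\Psi(W,y):W\in\widehat{\mathcal W}\}$. If $P$ captures the cluster of leading eigenvalues, $\widehat F$ is locally an upper model. This is a Schur complement estimate of the type used in [4], with the error term kept in matrix form.

**PROPOSITION 3.2.** *Let the columns of $P$ be eigenvectors to the $R$ largest eigenvalues of $M(x)$. If $u\gamma(x)\ge4$ and $\|y-x\|\le\gamma(x)/4$, then $F(y)\le\widehat F(y)$.*

*Proof.* Write $\gamma=\gamma(x)$, $B=B(y-x)$, and $N=M(y)-f(y)I$. Split a unit vector $v$ with $Nv=0$ as $v=p+q$, where $p$ lies in the range of $P$ and $q$ is orthogonal to it. Since $\|B\|\le\gamma/4$ and $f(y)\ge f(x)-\gamma/4$, we have $q^TNq\le-\frac\gamma2\|q\|^2$. In particular $p\ne0$. Moreover $q^TNp=q^TBp$, so

$$
0=v^TNv\le p^TNp+2\|q\|\|Bp\|-\tfrac\gamma2\|q\|^2\le p^TNp+\tfrac2\gamma\|Bp\|^2 .
$$

As $2/\gamma\le u/2$, the matrix $W=pp^T/\|p\|^2\in\widehat{\mathcal W}$ satisfies $\Psi(W,y)\ge F(y)$. $\square$

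### 3.4. One iteration of the algorithm.

Given a parameter $\beta\ge0$, we solve

$$
\min\ \{\Delta(\alpha\overline W+PVP^T)-\beta\alpha:\ \alpha+\operatorname{tr}V=1,\ \alpha\ge0,\ V\succeq0\}. \tag{3.4}
$$

The term $\beta\alpha$ keeps the subproblem from discarding the aggregate, which carries the metric, unless it makes corresponding progress. Let $W=\alpha\overline W+PVP^T$ be a solution, and let $y=y(W)$ and $\Delta=\Delta(W)$. The step is *serious* if

$$
F(y)\le F(x)-\Delta/2 . \tag{3.5}
$$

Otherwise we make a *null step*. Take a unit eigenvector $v$ to $\lambda_1(M(y))$ and set

$$
g=b-\mathcal A(vv^T),\qquad \bar g=g+\eta y,\qquad
\theta=\min\Big\{\frac12,\ \frac{\Delta}{4\,\bar g^TH(W)^{-1}\bar g}\Big\},
$$

$$
\overline W^+=(1-\theta)W+\theta vv^T,\qquad \beta^+=\Delta/4 . \tag{3.6}
$$

If $\bar g=0$, we take $\theta=\frac12$. The next estimate is the usual one for aggregation [10], written in the metric $H(W)$.

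**PROPOSITION 3.3.** *If (3.5) fails, then $\Delta(\overline W^+)\le(1-\theta/4)\Delta$. Let $W^+$, with coefficient $\alpha^+$, solve (3.4) for $\overline W^+$, $\beta^+$, and any $P$. Then*

$$
\Delta(W^+)\le\big(1-\tfrac14(\theta+1-\alpha^+)\big)\Delta .
$$

*Proof.* For all $h$ we have $\Psi(vv^T,y+h)\ge F(y)+\bar g^Th>F(x)-\Delta/2+\bar g^Th$. Combining this with (3.2) and $\theta\le\frac12$ gives

$$
\begin{aligned}
\Psi(\overline W^+,y+h)&\ge F(x)-\Delta+\tfrac\theta2\Delta+\theta\bar g^Th+\tfrac14h^TH(W)h\\
&\ge F(x)-\Delta+\tfrac\theta2\Delta-\theta^2\bar g^TH(W)^{-1}\bar g\ \ge\ F(x)-\Delta+\tfrac\theta4\Delta .
\end{aligned}
$$

This is the first claim. The second follows by comparing $W^+$ with the feasible point $\alpha=1$, $V=0$ of (3.4). $\square$

The aggregate remains useful when the center or the parameters change. Part (a) below has a Euclidean counterpart in [13, Proposition 4.1].

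**PROPOSITION 3.4.** *Let $\Delta^+$ denote the predicted decrease after the change described.*

(a) *If (3.5) holds and $x$ is replaced by $y=y(W)$, then $\Delta^+(W)\le6(F(x)-F(y))$.*

(b) *If $(\eta,u)$ is replaced by $(\eta/2,u^+)$, then $\Delta^+(W)\le2\max\{2,u/u^+\}\,\Delta+\frac\eta2\|x\|^2$.*

*Proof.* (a) Let $d=y-x$ and $Q=Q(W)$. By (3.2), the new function $\Psi^+$ satisfies

$$
\begin{aligned}
\Psi^+(W,y+h)&=\Psi(W,y+h)-\tfrac u2(d+h)^TQ(d+h)+\tfrac u2h^TQh\\
&\ge F(x)-\Delta+u\,h^TQh-\tfrac u2(d+h)^TQ(d+h)\\
&\ge F(x)-\Delta-u\,d^TQd .
\end{aligned}
$$

By (3.1), $u\,d^TQd\le2\Delta$. Hence $\Delta^+(W)\le3\Delta$, and (3.5) gives the claim.

(b) Let $\mu=\max\{2,u/u^+\}$. Then $H^+\succeq H/\mu$, $H^+\succeq\frac\eta2I$, and $s^+=s-\frac\eta2x$. Therefore $\frac12(s^+)^T(H^+)^{-1}s^+\le\mu\,s^TH^{-1}s+\frac\eta2\|x\|^2$. Now apply (3.1). $\square$

## 4. Algorithm and convergence analysis.

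**ALGORITHM 4.1.**

*Input:* data satisfying (2.1) and a bundle size $R$ with $1\le R<n$.

1. *(Initialization)* Set $j=1$, $x=0$, and $\overline W=vv^T$ for a unit eigenvector $v$ to $\lambda_1(C)$.
2. *(New stage)* Set $\eta=\eta_j$, $F=F_j$, and $u=u_j:=\min\{5/\gamma(x),\sqrt j\}$, where $5/0=\infty$.
3. *(New bundle)* Let $P$ consist of orthonormal eigenvectors to the $R$ largest eigenvalues of $M(x)$. Set $\beta=0$.
4. *(Direction finding)* Solve (3.4) to obtain $W$, $y=y(W)$, and $\Delta=\Delta(W)$.
5. *(End of stage)* If $\Delta\le\varepsilon_j$, define $\hat x_j=x$ and $X_j=TWT/\operatorname{tr}(TWT)$, where $T=I+\frac u2B(y-x)$. Then set $\overline W=W$, increase $j$ by one, and go to Step 2.
6. *(Evaluation)* Compute $f(y)$ and a unit eigenvector $v$ to $\lambda_1(M(y))$.
7. *(Serious step)* If (3.5) holds, set $x=y$ and $\overline W=W$, and go to Step 3.
8. *(Null step)* Update $\overline W$ and $\beta$ by (3.6). Choose any $P$ with at most $R$ orthonormal columns, for instance by the rule (3.7) of [8]. Go to Step 4.

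An *iteration* is one execution of Step 4, and $x^k$ is the center in iteration $k=0,1,\dots$. Let $k_j$ be the number of iterations in stages $1,\dots,j$. A *run* is a maximal sequence of consecutive iterations with the same center and stage. All its iterations except the last are null steps.

We record three facts. First, the value $F_j(x)$ never increases during the algorithm, so it stays at most $f(0)$. Second, if $x$ is the first center of stage $j$, then

$$
1/(1+\|x\|)\le u_j\le\sqrt j,\qquad u_j\varepsilon_j\le\tfrac12 . \tag{4.1}
$$

Third, let $\Delta_0$ be the value of $\Delta$ in the first iteration of a run with center $x$. Then

$$
\Delta_0\le
\begin{cases}
8\eta_j(1+\|x\|)^2&\text{if the run opens stage }j,\\
6(F_j(x^-)-F_j(x))&\text{if it follows a serious step from }x^-.
\end{cases}\tag{4.2}
$$

Indeed, $\Delta_0\le\Delta(\overline W)$ because $\beta=0$. In the very first run, (3.1) gives $\Delta(\overline W)\le1$. The remaining cases follow from Proposition 3.4 and (4.1).

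We begin by counting null steps. Either the aggregate moves by a sizable amount, or the metric grows.

**LEMMA 4.2.** *Consider a run in stage $j$ with center $x$, and put $\delta=\eta_j/u_j$. Let $\bar\Lambda$ be either $\min\{m,n\}\ln(1+1/\delta)$ or*

$$
q\ln(1+1/\delta)+\frac{\Delta_0}{\delta\,(f(x)-\lambda_{q+1}(M(x)))} \tag{4.3}
$$

*for some $q<n$ with $\lambda_{q+1}(M(x))<f(x)$. Then the number of null steps in the run is at most*

$$
\Big(3+4\ln_+\frac{\Delta_0}{\varepsilon_j}\Big)\Big(64+32j\|x\|^2+\frac{17\bar\Lambda}{u_j\varepsilon_j}\Big).
$$

*Proof.* Suppose that iterations $t=0,\dots,N-1$ of the run are null steps. Denote their data by $W_t,\Delta_t,y_t,v_t,g_t,\bar g_t,\theta_t$, and let $H_t=H(W_t)$. Put $\overline W_t=(1-\theta_t)W_t+\theta_tv_tv_t^T$. The next solution satisfies $W_{t+1}\succeq\alpha_t\overline W_t$, where $\alpha_t$ is its coefficient in (3.4).

Let $\sigma_t=\theta_t+1-\alpha_t$. Proposition 3.3 gives $\Delta_{t+1}\le e^{-\sigma_t/4}\Delta_t$. Since $\Delta_{N-1}>\varepsilon_j$ and $\sigma_{N-1}\le2$,

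$$
\sum_{t<N}\sigma_t\le S:=2+4\ln_+(\Delta_0/\varepsilon_j). \tag{4.4}
$$

Next consider the two potentials

$$
\Lambda_1(W)=\ln\det(I+Q(W)/\delta),\qquad\Lambda_2(W)=\ln\det(I+W/\delta).
$$

Both are concave and monotone on the semidefinite cone and vanish at $0$. Put $\ell_t=u\,g_t^TH_t^{-1}g_t=g_t^T(Q(W_t)+\delta I)^{-1}g_t$. We claim that both satisfy

$$
\Lambda(\overline W_t)\ge(1-\theta_t)\Lambda(W_t)+\ln(1+\theta_t\ell_t). \tag{4.5}
$$

For $\Lambda_1$ we have $Q(v_tv_t^T)\succeq g_tg_t^T$, because $g_t^Th=v_t^TB(h)v_t$. The determinant formula for a rank one update then gives $\Lambda_1(\overline W_t)\ge\Lambda_1((1-\theta_t)W_t)+\ln(1+\theta_t\ell_t)$, and concavity yields (4.5).

For $\Lambda_2$ the same argument gives (4.5) with $\ell_t'=v_t^TY^{-1}v_t$ in place of $\ell_t$, where $Y=W_t+\delta I$. By the Cauchy–Schwarz inequality and (2.1),

$$
(g_t^Th)^2\le\ell_t'\;v_t^TB(h)YB(h)v_t\le\ell_t'\big(\langle W_t,B(h)^2\rangle+\delta\|h\|^2\big)\quad\text{for all }h .
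$$

Hence $\ell_t\le\ell_t'$, which proves the claim.

We now choose a potential that is at most $\bar\Lambda$ on $\{W\in\mathcal W:\Delta(W)\le\Delta_0\}$. This set contains all $W_t$ and $\overline W_t$. For the first choice of $\bar\Lambda$, take $\Lambda_1$ if $m\le n$ and $\Lambda_2$ otherwise, and use $Q(W)\preceq I$ and $W\preceq I$. For (4.3), take $\Lambda_2$ and let $w_i$ be the diagonal entries of $W$ in an ordered eigenbasis of $M(x)$. Hadamard's inequality gives $\Lambda_2(W)\le\sum_i\ln(1+w_i/\delta)$. Here $w_i\le1$, and by (3.1),

$$
(f(x)-\lambda_{q+1}(M(x)))\sum_{i>q}w_i\le\langle W,Z(x)\rangle\le\Delta_0 .
$$

Thus $\Lambda_2(W)\le\bar\Lambda$.

For the chosen potential, $\Lambda(W_{t+1})\ge\alpha_t\Lambda(\overline W_t)\ge\Lambda(W_t)-\sigma_t\bar\Lambda+\ln(1+\theta_t\ell_t)$. Summation gives

$$
\sum_{t<N}\ln(1+\theta_t\ell_t)\le(1+S)\bar\Lambda . \tag{4.6}
$$

Finally, (3.1) gives $\eta\|y_t-x\|^2\le2\Delta_t$, and $\eta=j\varepsilon_j<j\Delta_t$. Hence

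$$
\bar g_t^TH_t^{-1}\bar g_t\le2\ell_t/u+2\eta\|y_t\|^2\le2\ell_t/u+(8+4j\|x\|^2)\Delta_t .
$$

By the definition of $\theta_t$, each $t$ therefore satisfies

$$
\theta_t\ge1/(64+32j\|x\|^2)\qquad\text{or}\qquad\theta_t\ell_t\ge u\varepsilon_j/16 .
$$

By (4.4), the first case occurs at most $S(64+32j\|x\|^2)$ times. In the second case $\ln(1+\theta_t\ell_t)\ge u\varepsilon_j/17$, so by (4.6) it occurs at most $17(1+S)\bar\Lambda/(u\varepsilon_j)$ times. $\square$

Every run is thus finite. So is every stage, because $F_j$ is bounded below and each serious step decreases it by more than $\varepsilon_j/2$. The next lemma gives a better count of the serious steps.

**LEMMA 4.3.** *Let $x_0,\dots,x_N$ be successive centers in stage $j$, and let $K\ge K(x_i,x_N)$ for all $i$. Then*

$$
N\le1+2K\Big(1+\ln_+\frac{F_j(x_0)-F_j(x_N)}{K\varepsilon_j}\Big).
$$

*Proof.* Let $D_i=F_j(x_i)-F_j(x_N)$. By (3.3) and (3.5), $D_{i+1}\le D_i-\frac12\max\{D_i/K,\varepsilon_j\}$. In particular $D_i\le e^{-i/(2K)}D_0$, so at most $1+2K\ln_+(D_0/(K\varepsilon_j))$ indices have $D_i>K\varepsilon_j$. At most $2K$ further steps are possible after these. $\square$

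We turn to the quality of the output of a stage.

**LEMMA 4.4.** *For all $j$ and all $z\in\mathbb R^m$,*

$$
F_j(\hat x_j)\le F_j(z)+2400\,(1+\|z\|)\,\eta_j/\sqrt j . \tag{4.7}
$$

*Moreover, $X_j$ is well defined, $X_j\in\mathcal W$, and*

$$
\|b-\mathcal AX_j\|\le4\eta_j(2+\|\hat x_j\|),\qquad|f(\hat x_j)-\langle C,X_j\rangle|\le4\eta_j(2+\|\hat x_j\|)^2. \tag{4.8}
$$

*Proof.* Write $x=\hat x_j$, $\rho=1+\|z\|$, and $t=\|x-z\|$. For (4.7) we may assume $F(z)\le F(x)$. Proposition 3.1 gives $K(x,z)\le48\sqrt j(2\rho+t)$, and so

$$
F(x)-F(z)\le\eta\Big(\frac{48(2\rho+t)}{\sqrt j}-\frac{t^2}4\Big)\le\eta\Big(\frac{96\rho}{\sqrt j}+\frac{2304}j\Big).
$$

This proves (4.7).

For (4.8), let $W$ and $y$ belong to the last iteration of the stage, and put $B=B(y-x)$ and $\tilde X=TWT$. By (3.1),

$$
\langle W,Z(x)\rangle\le\varepsilon_j,\qquad\langle W,B^2\rangle\le2\varepsilon_j/u,\qquad\|y-x\|\le\sqrt2 .
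$$

The Frobenius norm of $TW^{1/2}$ is at least $1-\sqrt{u\varepsilon_j/2}\ge\frac12$. Hence $\operatorname{tr}\tilde X\ge\frac14$.

Stationarity of $y$ for $\Psi(W,\cdot)$ means that, for all $h$,

$$
\langle W,B(h)\rangle+\tfrac u2\langle W,BB(h)+B(h)B\rangle+\eta y^Th=0 .
$$

Therefore $\langle\tilde X,B(h)\rangle=-\eta y^Th+\frac{u^2}4\langle W,BB(h)B\rangle$, whose absolute value is at most $(\eta\|y\|+u\varepsilon_j/2)\|h\|$. Since $u\varepsilon_j\le\eta$, division by $\operatorname{tr}\tilde X$ gives the first bound in (4.8).

Similarly,

$$
0\le\langle\tilde X,Z(x)\rangle\le2\langle W,Z(x)\rangle+\tfrac{u^2}2\omega(x)\langle W,B^2\rangle\le2\eta(2+\|x\|).
$$

The second bound follows from $f(x)-\langle C,X_j\rangle=\langle X_j,Z(x)\rangle+x^T(b-\mathcal AX_j)$. $\square$

As a consequence, every center $x$ of stage $j$ satisfies

$$
f(x)\le F_j(x)\le f(z)+c_0(1+\|z\|)^2\eta_j\quad\text{for all }z,\qquad c_0=4801 . \tag{4.9}
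$$

For $j=1$ this follows from $F_1(x)\le f(0)\le f(z)+\|z\|$. For $j\ge2$ it follows from $F_j(x)\le F_{j-1}(\hat x_{j-1})$ and (4.7).

**LEMMA 4.5.** *Suppose that $f$ has minimizers, and let $x^*$ be the one of least norm. Then the initial gap $\Gamma_j:=F_j(\hat x_{j-1})-F_j^*$ of stage $j$ is $o(\eta_j)$, and $x^k\to x^*$.*

*Proof.* By (4.7) with $z=z_j$, we have $F_j(\hat x_j)-F_j^*=O(\eta_j/\sqrt j)$. Since $\nu_j$ converges, (2.2) gives $\Gamma_j=o(\eta_j)$. By strong convexity, every center $x$ of stage $j$ satisfies $\frac{\eta_j}2\|x-z_j\|^2\le\Gamma_j$. Finally, $z_j\to x^*$. $\square$

If $f$ has a minimum $f^*$ and iteration $k$ belongs to stage $j\ge2$, we measure the primal and dual errors together by

$$
\operatorname{err}_k=\max\{f(x^k)-f^*,\ \|b-\mathcal AX_{j-1}\|,\ |\langle C,X_{j-1}\rangle-f^*|\}.
$$

The lemmas combine to give our main result.

**THEOREM 4.6.** *Let Algorithm 4.1 be applied to data satisfying (2.1), with any bundle size $1\le R<n$.*

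(i) *In all cases $f(x^k)\to\inf f$. There is an absolute constant $c$ such that, for every $z\in\mathbb R^m$ and $\varepsilon\in(0,1]$, the inequality $f(x^k)\le f(z)+\varepsilon$ holds for some*

$$
k\le c\,\min\{m,n\}\,\frac{\rho^3}{\varepsilon}\,\ln^5\frac{2\rho}\varepsilon,\qquad\rho=1+\|z\|.
$$

*Assume further that $f$ has minimizers. Let $x^*$ be the one of least norm, let $r$ be the multiplicity of $\lambda_1(M(x^*))$, and put $\omega=\omega(x^*)$ and $\gamma=\gamma(x^*)$.*

(ii) *The centers $x^k$ converge to $x^*$. In stage $j$ we have $\operatorname{err}_k=O(2^{-j})$, and*

$$
\limsup_{j\to\infty}\frac{k_j}{2^jj^2\ln^2j}\le2500\,r\,\omega .
$$

*In particular, $\operatorname{err}_k=O(k^{-1}\ln^3k)$.*

(iii) *If also $R\ge r$, then $\gamma>0$, only finitely many null steps occur, and $\limsup_jk_j/j\le150\,\omega/\gamma$. In particular, for all sufficiently large $k$,*

$$
\operatorname{err}_k\le\exp\Big(-\frac{\gamma\,k}{250\,\omega}\Big).
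$$

*Proof.* (i) Every stage is finite, so (4.9) gives $f(x^k)\to\inf f$. Call iteration $k$ *early* if $f(x^i)>f(z)+\varepsilon$ for all $i\le k$. We count the early iterations, writing $c$ for absolute constants.

Suppose that stage $j$ contains early iterations. By (4.9), $2^j\le c_0\rho^2/\varepsilon$. Also by (4.9), the early centers of this stage have norm at most $c\rho$, and their values under $F_j$ differ by at most $c_0\rho^2\eta_j$.

By Proposition 3.1 and (4.1), Lemma 4.3 applies to these centers with $K=c\,u_j\rho$. Thus there are at most $c\,u_j\rho\ln(2\rho j)$ early runs in the stage. By (4.2), each of them has $\Delta_0/\varepsilon_j\le c\rho^2j$. Since $\ln(1+u_j/\eta_j)\le2j$, Lemma 4.2 bounds the length of each by

$$
c\,\ln(2\rho j)\big(j\rho^2+\min\{m,n\}\,j^22^j/u_j\big).
$$

Multiplying the two bounds, we find at most $c\min\{m,n\}\rho^3\varepsilon^{-1}j^2\ln^2(2\rho j)$ early iterations in stage $j$. Summation over $j\le c\ln(2\rho/\varepsilon)$ proves (i).

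(ii) Lemma 4.5 gives $x^k\to x^*$. The bound $\operatorname{err}_k=O(2^{-j})$ follows from (4.8) and from (4.9) with $z=x^*$.

Let $\Omega_j$ be the largest value of $\Omega(x,z)$ in stage $j$, where $x$ is a center of the stage and $z$ is either $z_j$ or a center of the stage with $F_j(z)\le F_j(x)$. Put $K_j=\max\{4,6u_j\Omega_j\}$. By Lemma 4.5 and continuity of eigenvalues,

$$
\Omega_j\to\omega,\qquad1/u_j\to\gamma/5,\qquad K_j/u_j\to6\omega . \tag{4.10}
$$

Since $\Gamma_j/\varepsilon_j=o(j)$, Lemma 4.3 shows that stage $j$ has at most $3K_j\ln j$ runs for large $j$.

By (4.2) and Lemma 4.5, all these runs have $\Delta_0=O(\eta_j)$. If $r<n$, we apply Lemma 4.2 with $q=r$. The gap in (4.3) is then bounded away from zero for large $j$, so

$$
\bar\Lambda\le r\ln(1+\sqrt j\,2^j)+O(\sqrt j)\le rj .
$$

If $r=n$, the first choice of $\bar\Lambda$ gives the same bound. The first factor in Lemma 4.2 is at most $4\ln j+O(1)$. Hence, for large $j$, each run has at most $69\,rj^22^j(\ln j)/u_j$ iterations.

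By (4.10), stage $j$ has at most $(1242\,\omega+o(1))\,r\,2^jj^2\ln^2j$ iterations. Summing over the stages at most doubles this bound, which proves the limit relation.

If iteration $k$ lies in stage $j$, then $k<k_j$, so $2^{-j}=O(j^2\ln^2j/k)$. For $j\le\log_2k$ this is $O(k^{-1}\ln^3k)$, and for larger $j$ we have $2^{-j}<1/k$.

(iii) The condition $R\ge r$ means that $\gamma>0$. Put $\tau=\gamma/8$. By Lemma 4.5 and (4.10), for large $j$ all centers $x$ of stage $j$ satisfy

$$
u_j\gamma(x)\ge4,\qquad\tau\le\gamma(x)/4,\qquad F_j(x)-F_j^*<\eta_j\tau^2/8 . \tag{4.11}
$$

Consider the first iteration of a run in such a stage. Here $\beta=0$, and $P$ is as in Proposition 3.2. The minimax theorem [17, Corollary 37.3.2] states that $\inf$ and $\sup$ commute for a continuous concave-convex function on a product of closed convex sets, one of which is bounded. It gives $\min\widehat F=F(x)-\Delta$. Since $\widehat F\ge\Psi(W,\cdot)$, the minimizer of $\widehat F$ is $y=y(W)$.

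We claim that $\|y-x\|\le\tau$. Otherwise let $y'$ be the point of the segment from $x$ to $y$ at distance $\tau$ from $x$, and let $y''=(x+y')/2$. By convexity, $\widehat F(y')\le\widehat F(x)\le F(x)$. As $\widehat F$ is strongly convex with modulus $\eta_j$, Proposition 3.2 gives

$$
F_j^*\le F(y'')\le\widehat F(y'')\le F(x)-\eta_j\tau^2/8 .
$$

This contradicts (4.11) and proves the claim.

Proposition 3.2 now yields $F(y)\le\widehat F(y)=F(x)-\Delta$. The iteration therefore either ends the stage or is a serious step, and late stages contain no null steps.

It remains to count the serious steps. By (4.10), $K_j\le K:=31\omega/\gamma$ for large $j$. By (3.3) we then have $F_{j-1}(\hat x_{j-1})-F_{j-1}^*\le K\varepsilon_{j-1}$, and (2.2) gives

$$
\frac{\Gamma_j}{K\varepsilon_j}\le4+a_j,\qquad a_j:=j(\nu_j-\nu_{j-2})\ge0 .
$$

By Lemma 4.3, stage $j$ has at most $2+2K(1+\ln4+a_j)$ iterations. The series $\sum_j(\nu_j-\nu_{j-2})$ converges, so Kronecker's lemma gives $J^{-1}\sum_{3\le j\le J}a_j\to0$. Since $\omega\ge\gamma$,

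$$
\limsup_{j\to\infty}k_j/j\le2+62(1+\ln4)\,\omega/\gamma\le150\,\omega/\gamma .
$$

The last assertion follows from $\operatorname{err}_k=O(2^{-j})$ and $(\ln2)/150>1/250$. $\square$

**REMARK 4.7.** *The algorithm does not use $r$, $\omega$, $\gamma$, $f^*$, or a target accuracy. The bound in (i) holds from the start. The bounds in (ii) and (iii) are asymptotic, and we do not estimate the iteration at which they take effect.*

## 5. Solving the subproblem.

Problem (3.4) minimizes a smooth convex function of at most $1+\binom{R+1}2$ variables over the same feasible set as in [8]. Its objective is no longer quadratic. The derivative of $\Delta$ at $W$ in the direction $W'-W$ is $\Psi(W,y(W))-\Psi(W',y(W))$. Thus one solve with $H(W)$ provides the value and, after matrix products with $P$, the gradient.

To see the structure of this system, let $N(W)$ be the matrix with entries $\operatorname{tr}(WA_iA_l)$. For $W\in\mathcal W$,

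$$
H(W)=\eta I+uN(W)+u\big(bb^T-b(\mathcal AW)^T-(\mathcal AW)b^T\big).
$$

The last term has rank at most two. The entry $N(W)_{il}$ vanishes whenever $A_iA_l=0$, for instance when $A_i$ and $A_l$ have no nonzero row in common. In contrast to the system matrix of an interior point method, $H(W)$ involves no inverse of the slack matrix.

For max-cut, $A_i$ is a multiple of $e_ie_i^T$. Then $N(W)$ is diagonal and a solve costs $O(n)$ operations. For general constraints $N(W)$ may be dense or may fill in during factorization, and this limits the practical range of the method.

The dual iteration needs only $\langle C,\overline W\rangle$, $\mathcal A\overline W$, and $N(\overline W)$. These depend linearly on $\overline W$ and are updated along with it. The matrix $\overline W$ itself is required only if the primal matrices $X_j$ are to be formed.

## 6. A degenerate example.

A fixed Euclidean proximal term cannot give Theorem 4.6(iii), even with an exact model. Let $b=0$, and let $M(y)$ be block diagonal with the blocks

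$$
\begin{pmatrix}0&y_1\\y_1&-2\end{pmatrix},\qquad\begin{pmatrix}-y_1&y_2\\y_2&-2-y_1\end{pmatrix}.
$$

With $\psi(t)=\sqrt{1+t^2}-1$ we have $f(y)=\max\{\psi(y_1),\psi(y_2)-y_1\}$. The unique minimizer is $0$, where the eigenvalues are $0,0,-2,-2$. Thus $r=2$, and $\omega/\gamma=1$ for $R=2$. After the normalization of §2, Algorithm 4.1 converges linearly from every starting point.

The two pieces of $f$ agree on the curve $\mathcal R=\{y:\psi(y_1)+y_1=\psi(y_2)\}$. For $y\in\mathcal R$ with $0<y_2\le1$ we have $y_2^2/6\le y_1\le y_2^2/2$, and hence $y_2^4/108\le f(y)\le y_2^4/8$. Quadratic growth fails.

With the exact model $\widehat{\mathcal W}=\mathcal W$ and a fixed weight $u$, the method of [8] is the proximal point method. Let $x\in\mathcal R$ with $0<x_2\le\min\{1,\sqrt u\}$, and let $y$ be the next iterate. A convex combination of the two gradients at $x$ has first component zero and norm at most $x_1x_2\le x_2^3/2$. By monotonicity of $\partial f$, the subgradient $u(x-y)\in\partial f(y)$ has norm at most $x_2^3/2<1$.

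So the second piece is not the only active one at $y$. If only the first were active, then $y_2=x_2$ and $0\le y_1\le x_1$, which would make the second piece at least as large as the first. Therefore $y\in\mathcal R$ and $x_2-x_2^3/(2u)\le y_2\le x_2$. It follows that $y_2^{-2}\le x_2^{-2}+3/u$. The $k$th iterate thus has objective value at least a positive multiple of $k^{-2}$.

## 7. Conclusions and extensions.

Moving the proximal term inside the eigenvalue function gives a spectral bundle method that retains both conclusions of [8, Theorem 4.4] and makes them quantitative without regularity assumptions. When a minimizer exists, every bundle size yields a rate of $1/k$ up to logarithms. The rate is linear once the bundle size reaches the multiplicity of the maximal eigenvalue at the limit.

The analysis assumes exact eigenvectors and exact solutions of (3.4), and we have not tested the method numerically. An inexact version with a bound on the total arithmetic work would be the natural next step. It is also open whether a sparse metric of this kind can give linear convergence on all problems with a minimizer when $R<r$.
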